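\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bz}{\mathbf{z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\title{$k$ Calls, $k$ Moments, and the Extremal Populations of Repeated LLM Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A validation set with $k$ independent responses per example reveals $k$ moments of the distribution of example-level success probabilities. These moments confine majority-vote accuracy to an interval. For $k=2$, \citet{Liu2026} showed that three-point distributions attain its endpoints, and computed the endpoints numerically at finite budgets above three votes. We solve the extremal problem for every $k$ and every finite budget $K>k$. Each endpoint has a unique extremal distribution, characterized by one scalar equation or two sign conditions. It has at most $\lfloor k/2\rfloor+2$ atoms, where general moment theory gives $k+1$, and this count is optimal. For two calls we obtain explicit bounds at all budgets and an exact criterion for every budget to improve on one call. For a fixed population with a positive continuous density, we find the asymptotic width of the interval, with its constant, when $k$ is at most of order $\sqrt K$.
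\end{abstract}

\section{Introduction}

Voting over repeated answers is a simple way to trade computation for accuracy in a language model \citep{Wang2023}. The trade is not always favorable. Voting helps on examples that the model usually solves and hurts on examples that it usually misses, so accuracy can rise and then fall with the budget \citep{Chen2024}. An evaluator would like to know what a large vote can achieve while paying for only a few calls per example.

The obstacle is that a few calls do not identify the population. With $k$ calls per example, even an unlimited validation set gives only the first $k$ moments of the success probability. The most that can be reported is the range of vote accuracies over all distributions with those moments.

\citet{Liu2026} developed this view for two calls. The main theorem there, Theorem~4.1, states that each end of the range is attained by a distribution on at most three points and is matched by a quadratic envelope. Its proof is a general convexity argument, which for $k$ calls gives $k+1$ points. It does not locate the points or decide whether they are unique. Formulas are given for three votes and for infinitely many, and the budgets in between are handled by a semi-infinite linear program.

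Our central result is a much stronger reduction, valid for every $k$ and every finite budget. The majority polynomial satisfies a second-order differential equation, and this prevents a nonconstant polynomial of degree at most $k$ from meeting it more than $k+2$ times. As a consequence, the best and worst populations are unique and have at most $\lfloor k/2\rfloor+2$ atoms. Both lie on a closed curve of distributions that depends on the moments but not on the budget. Accuracy rises once and falls once around this curve, and an explicit test identifies the two turning points.

For two calls, the test gives the best population in each of four regimes, and a closed form for five votes. It also settles when improvement is guaranteed. Let $\mu>1/2$ be the single-call accuracy and $\rho$ the correlation between the correctness of two calls. Liu showed that three votes are guaranteed to help exactly when $\rho<1-1/(2\mu)$. We show that five votes have the same criterion, that each later budget has a strictly more demanding one, and that all budgets are guaranteed to help exactly when $\rho\le\{1-1/(2\mu)\}^2$. For many calls, the reduction yields the asymptotic width of the interval.

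\section{Related work}

The closest work is \citet{Liu2026}, whose model we use. \citet{Liu2026Signature} classifies complete voting curves and shows that $k$ calls do not in general identify accuracy at odd budgets above $k$. \citet{Chen2024} analyze the shape of the curve for populations with two types of examples. \citet{Lin2026}, extending results they credit to Zhang and Amini, find minimax rates for estimating the infinite-vote accuracy, with a resolution limit of order $1/k$. Those are worst-case rates up to constants. We study the exact interval at given moments and a finite budget.

The bound of $k+1$ atoms holds for every continuous objective \citep{Winkler1988}. The Chebyshev--Markov--Krein theory gives smaller supports in two classical cases \citep{KarlinStudden1966,KreinNudelman1977}. Principal representations are extremal when the $(k+1)$st derivative of the objective has constant sign, and canonical representations are extremal for a step function. The majority polynomial is generally in neither class: with $2n+1$ votes and $k\le n$, its $(k+1)$st derivative changes sign $k$ times. We take the representations and the method of Hermite interpolation from this theory, and prove that canonical representations remain extremal. Counting zeros by applying Rolle's theorem to a factored differential operator is also a classical device \citep{Polya1922}.

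For two moments, \citet{BirgeDula1991} and \citet{Popescu2007} give shape conditions on the objective under which two support points suffice. Majority voting sometimes needs three. \citet{Zaigraev2010} and \citet{DiCecco2012} bound tail probabilities of finitely exchangeable votes from low-order moments. Their class is larger than the class of binomial mixtures, so their extremal problem is different.

\section{Repeated calls and $k$-moment information}
\label{sec:model}

A random example has success probability $Q\sim\Pi$, where $\Pi$ is a law on $[0,1]$. Given $Q$, the correctness scores $B_1,B_2,\ldots$ of its calls are independent Bernoulli variables with mean $Q$. A majority of $K=2n+1$ calls has accuracy
\[
V_n(\Pi)=\int P_n\dd\Pi,\qquad P_n(q)=\PP\{\mathrm{Bin}(2n+1,q)\ge n+1\}.
\]
The polynomial $P_n$ is the distribution function of the $\mathrm{Beta}(n+1,n+1)$ law. Thus $P_n'$ is proportional to $\{q(1-q)\}^n$, and $P_n(1-q)=1-P_n(q)$. We also use the standard identity \citep[see][]{Chen2024,Liu2026Signature}
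\begin{equation}
P_{n+1}(q)-P_n(q)=\binom{2n+1}{n}(2q-1)\{q(1-q)\}^{n+1}.
\label{eq:increment}
\end{equation}

Since $\E[B_1\cdots B_i]=\E Q^i=:m_i$, the joint law of $k$ scores is equivalent to $m=(m_1,\ldots,m_k)$. Let $\cM(m)$ be the class of laws with these moments, and put
\[
L_n(m)=\min_{\Pi\in\cM(m)}V_n(\Pi),\qquad U_n(m)=\max_{\Pi\in\cM(m)}V_n(\Pi).
\]
The two values coincide when $K\le k$. We call $m$ \emph{interior} if it is an interior point of the convex set of feasible moment vectors.

The \emph{node list} $\bz$ of a finitely supported law contains each atom in $(0,1)$ twice and each atom in $\{0,1\}$ once. Its length is the \emph{index} of the law (twice the index in the classical convention). The following facts are classical \citep[Chapters~II and~IV]{KarlinStudden1966}.

\begin{proposition}
\label{prop:classical}
Let $m$ be a feasible vector of $k$ moments.
\begin{enumerate}
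\item The vector $m$ is a boundary point if and only if some law in $\cM(m)$ has index at most $k$. That law is then the only member of $\cM(m)$.
\item If $m$ is interior, exactly two laws in $\cM(m)$ have index $k+1$. The one with no atom at $1$ minimizes $\E Q^{k+1}$, and the other, which has an atom at $1$, maximizes it. The two values satisfy $u_-<u_+$, and $(m,u)$ is interior exactly when $u_-<u<u_+$.
\item If $m$ is interior and $0<t<1$, some law in $\cM(m)$ of index at most $k+2$ has an atom at $t$.
\end{enumerate}
\end{proposition}

By (i), only interior vectors need study. Laws in $\cM(m)$ of index $k+1$ are called \emph{principal}, and those of index $k+1$ or $k+2$ are called \emph{canonical}.

The canonical laws form a closed curve. For $u_-<u<u_+$, part (ii) applied to $(m,u)$ gives two laws of index $k+2$. We write them as $\Pi_{0,u}$ and $\Pi_{1,u}$, where the second has an atom at $1$. At $u=u_\pm$, let both symbols denote the corresponding principal law. The two arcs $u\mapsto\Pi_{e,u}$, $e\in\{0,1\}$, share their ends and contain every canonical law. We call their union the \emph{canonical loop}.

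\section{Sharp vote-accuracy bounds}

\subsection{Canonical reduction and polynomial dual}

An \emph{optimal upper envelope} is a polynomial $r$ of degree at most $k$ with $r\ge P_n$ on $[0,1]$ whose expectation on $\cM(m)$ is $U_n(m)$. Optimal lower envelopes are defined in the same way. For a law $\Pi$ with node list $\bz$, let $N_\Pi(q)=\prod_i(q-z_i)$. This polynomial has constant sign $\epsilon_\Pi$ on $[0,1]$, where $\epsilon_\Pi=-1$ if $\Pi$ has an atom at $1$ and $\epsilon_\Pi=1$ otherwise. Square brackets denote divided differences, with repeated nodes allowed.

\begin{theorem}
\label{thm:main}
Let $1\le k<K=2n+1$, and let $m$ be interior.
\begin{enumerate}
\item Each of $L_n(m)$ and $U_n(m)$ is attained by exactly one law $\Pi$. This law is canonical, so it has at most $\lfloor k/2\rfloor+2$ atoms. The corresponding optimal envelope is unique and equals the remainder of $P_n$ on division by $N_\Pi$.
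\item Let $\Pi\in\cM(m)$ have node list $\bz$. If its index is $k+2$, then $\Pi$ is one of the two extremizers if and only if
\[
P_n[\bz]=0.
\]
If its index is $k+1$, then $\Pi$ is the maximizer if and only if $\epsilon_\Pi P_n[\bz,0]\le0$ and $\epsilon_\Pi P_n[\bz,1]\le0$. It is the minimizer if and only if both inequalities are reversed.
\item The accuracy $V_n$ increases strictly along both paths in the canonical loop from the minimizer to the maximizer.
\item The atom count is optimal. For every $k\ge1$ and $n\ge k$, there is an interior $m$ whose maximizer has exactly $\lfloor k/2\rfloor+2$ atoms.
\end{enumerate}
Parts (i)--(iii) also hold for every quota rule, that is, with $P_n(q)$ replaced by $\PP\{\mathrm{Bin}(K,q)\ge s\}$ for any integers $K>k$ and $1\le s\le K$.
\end{theorem}

Appendix~\ref{app:main} gives the proof. In particular, three calls still need only three support points.

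\paragraph{Proof idea: remove the majority polynomial in two steps.}
The atoms of an extremizer are zeros of $P_n-r$, where $r$ is an optimal envelope. The usual way to count such zeros is to differentiate $k+1$ times, which removes $r$. Here that allows as many as $2k+1$ zeros and gains nothing. We remove $P_n$ instead. The operator
\[
\cD\varphi=q(1-q)\varphi''-n(1-2q)\varphi'
\]
annihilates $P_n$, does not raise the degree of $r$, and loses at most two zeros. Hence $P_n-r$ has at most $k+2$ zeros. The count also works in reverse. An interpolant of degree at most $k$ that already meets $P_n$ at $k+2$ nodes cannot cross it anywhere else, so it is an envelope.

\medskip
The theorem replaces the semi-infinite program by root finding in one variable. Choose $d\in\{0,1\}$ with $d+e\equiv k\pmod 2$, and put $A_e(q)=q^d(1-q)^e$ and $j=(k+2-d-e)/2$. For $u_-<u<u_+$, the interior atoms of $\Pi_{e,u}$ are the roots of the monic polynomial $R_{e,u}$ of degree $j$ that solves
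\begin{equation}
\E[A_e(Q)R_{e,u}(Q)Q^i]=0,\qquad 0\le i<j.
\label{eq:R}
\end{equation}
This is a linear system involving only the moments $(m,u)$. Let $D_e(u)$ be the coefficient of $q^{k+1}$ in the remainder of $P_n$ modulo $A_eR_{e,u}^2$. Lemma~\ref{lem:loop} shows that $D_e$ is a polynomial in $u$ and that
\begin{equation}
\frac{\mathrm d}{\mathrm du}V_n(\Pi_{e,u})=D_e(u).
\label{eq:derivative}
\end{equation}
By the theorem, $D_0$ and $D_1$ together have at most two zeros in $(u_-,u_+)$, and each zero gives a global extremizer. Any remaining extremizer is principal.

Gains between budgets have a reduction of the same order.

\begin{proposition}
\label{prop:gain}
Let $0\le l<n$, let $1\le k<2n+1$, and let $m$ be interior. Every maximizer or minimizer of $V_n-V_l$ over $\cM(m)$ has at most $\lfloor k/2\rfloor+4$ atoms. For $k\ge5$, both extremizers are unique.
\end{proposition}

This is proved in Appendix~\ref{app:gain}.

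\subsection{Explicit two-call bounds at every budget}

Now take $k=2$ and $m=(\mu,\nu)$ with $\mu^2<\nu<\mu$. Put
\[
\sigma^2=\nu-\mu^2,\qquad a=\frac{\nu}{\mu},\qquad b=\frac{\mu-\nu}{1-\mu},
\]
so that $0<b<\mu<a<1$. The principal laws have supports $\{0,a\}$ and $\{b,1\}$. They are the maximizer and the minimizer for three votes \citep[Theorem~4.2]{Liu2026}. Larger budgets are governed by the two polynomials
\[
g_n(q)=\frac{P_n(q)-q}{q(1-q)},\qquad h_n(q)=\frac{P_n(q)}{q^2}.
\]

\begin{theorem}
\label{thm:two}
Let $n\ge2$. On $[0,1]$, the polynomials $g_n$ and $h_n$ have unique maximizers $s_n$ and $t_n$, and $0<1-s_n<t_n<s_n<1$. The upper bound and the support of its unique extremizer are
\[
U_n(\mu,\nu)=\left\{
\begin{array}{lll}
\mu+(\mu-\nu)g_n(b) & \text{on }\{b,1\}, & \text{if } s_n\le b,\\[4pt]
\mu+(\mu-\nu)g_n(s_n) & \text{on }\{0,s_n,1\}, & \text{if } b<s_n<a,\\[4pt]
\nu h_n(a) & \text{on }\{0,a\}, & \text{if } t_n\le a\le s_n,\\[4pt]
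\dfrac{(y-\mu)P_n(x)+(\mu-x)P_n(y)}{y-x} & \text{on }\{x,y\}, & \text{if } a<t_n.
\end{array}\right.
\]
In the last case, $(x,y)$ is the unique pair with $0<x<\mu<y$ and $x+y<1$ such that
\begin{equation}
(\mu-x)(y-\mu)=\sigma^2,\qquad
\frac{P_n'(x)+P_n'(y)}2=\frac{P_n(y)-P_n(x)}{y-x}.
\label{eq:trapezoid}
\end{equation}
The lower bound is $L_n(\mu,\nu)=1-U_n(1-\mu,1-2\mu+\nu)$.
\end{theorem}

Thus a third atom is needed in exactly one regime, and there the support does not depend on the moments. The inequality $V_n\le\mu+(\mu-\nu)\max g_n$ is immediate, and Liu uses it for five votes. The theorem determines when it is sharp and what replaces it otherwise.

For five votes, every regime has a closed form. The constants are
\[
s_2=\frac{3+\sqrt7}{6},\qquad t_2=\frac{5-\sqrt5}{6},\qquad g_2(s_2)=\frac{7\sqrt7}{18}.
\]
With $\alpha=2\mu-1$, $\beta=1-4(\mu-\nu)$, and $\Delta=\sqrt{10+\alpha^2-6\beta}$, the last regime gives
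\begin{equation}
U_2(\mu,\nu)=\frac12+\frac{\alpha(15-10\beta+3\beta^2)}{16}+\frac{\sigma^2(\Delta-\alpha)^2(2\Delta+\alpha)}{36}.
\label{eq:five}
\end{equation}
Appendix~\ref{app:two} proves the theorem and these formulas.

\subsection{Sharp improvement thresholds}

Write $\rho=\sigma^2/\{\mu(1-\mu)\}\in[0,1]$ for the correlation of two correctness scores. Two calls guarantee that $2n+1$ votes beat a single call when $L_n>\mu$. Let $L_0=\mu$, and let $L_\infty$ be the infimum of $V_\infty=\lim_nV_n$ over the moment class.

\begin{theorem}
\label{thm:threshold}
Fix $\mu\in(1/2,1)$ and put $\rho_*=1-1/(2\mu)$. For each $n\ge1$ there is a threshold $\rho_n$ such that $L_n>\mu$ if and only if $\rho<\rho_n$. The thresholds satisfy
\[
\rho_*=\rho_1=\rho_2>\rho_3>\rho_4>\cdots,\qquad \lim_{n\to\infty}\rho_n=\rho_*^2.
\]
Hence $V_n>\mu$ for all $n\ge1$ and all compatible laws if and only if $\rho\le\rho_*^2$. Moreover, if $0<\rho<\rho_*$, then
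\begin{equation}
L_n>\min\{L_i,L_l\}\qquad\text{whenever }0\le i<n<l\le\infty.
\label{eq:unimodal}
\end{equation}
\end{theorem}

The value of $\rho_1$ is due to \citet{Liu2026}. An individual voting curve can change direction infinitely often \citep{Liu2026Signature}. By \eqref{eq:unimodal}, a guaranteed curve that starts by rising changes direction at most once. The reason is that all its minimizers have two atoms, by Theorem~\ref{thm:two}. Appendix~\ref{app:threshold} contains the proof.

\subsection{Asymptotic width with many calls}

The reduction also shows how quickly further validation calls narrow the interval. Define
\[
\Theta(\tau)=\sup_{\theta\in\mathbb R}\ \sum_{i=1}^\infty e^{-i^2\tau^2/2}\,\frac{\sin i\theta}{i},\qquad\tau\ge0.
\]
Then $\Theta(0)=\pi/2$, and $\Theta(\tau)\sim e^{-\tau^2/2}$ as $\tau\to\infty$.

\begin{theorem}
\label{thm:width}
Let $\Pi$ have a density $f$ that is positive almost everywhere on $[0,1]$, and positive and continuous in a neighborhood of $1/2$. Let $m^{(k)}$ be its first $k$ moments. If $k\to\infty$ and $k/\sqrt{2n+1}\to\tau\in[0,\infty)$, then
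\[
k\{U_n(m^{(k)})-V_n(\Pi)\}\to f(1/2)\,\Theta(\tau),\qquad
k\{V_n(\Pi)-L_n(m^{(k)})\}\to f(1/2)\,\Theta(\tau).
\]
\end{theorem}

The interval is therefore asymptotically centered at the true accuracy, with width $2f(1/2)\Theta(\tau)/k$. For $k=o(\sqrt K)$ this is $\pi f(1/2)/k$, the classical width for a step function. The finite budget begins to help when $k$ is of order $\sqrt K$.

\paragraph{Proof idea: a lattice near the threshold.}
By Theorem~\ref{thm:main}, it suffices to study canonical laws. The universality theorem of \citet{Lubinsky2009} implies that their atoms near $1/2$ approach a lattice of spacing $\pi/k$. The error in the distribution function is then a sawtooth, which voting averages over a Gaussian window of width $1/(2\sqrt K)$. Optimizing the position of the lattice gives $\Theta$. The details are in Appendix~\ref{app:width}.

\section{Two-call decisions on published validation data}

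We illustrate the formulas with the pair counts reported by \citet{Liu2026}. All values use plug-in moments and exclude sampling uncertainty.

Setting N04 has $a\approx0.996$ and $b\approx0.020$, so both five-vote extremizers have three atoms. The gain interval is $\pm(7\sqrt7/18)(\mu-\nu)$ with $\mu-\nu=51/16384$, or $\pm0.3203$ percentage points. This agrees with the interval computed numerically in that paper.

For settings Q04 and N05, the reflected moments fall in the last regime of Theorem~\ref{thm:two}. Formula \eqref{eq:five} gives guaranteed five-vote gains of $2.92$ and $2.76$ points, compared with $1.68$ and $1.59$ at three votes. The triples $(\rho_*^2,\rho,\rho_*)$ are approximately $(0.056,0.168,0.236)$ and $(0.106,0.250,0.325)$. By Theorem~\ref{thm:threshold}, in each setting improvement is guaranteed up to a finite budget and at no larger one.

\section{Conclusion}

For any number of validation calls and any larger voting budget, the best and worst compatible populations are unique canonical laws, identified by an explicit test. This roughly halves the general support bound, makes the two-call bounds explicit, and gives exact improvement criteria and asymptotic widths. The results concern population moments. Sampling uncertainty can be added by projecting a confidence region for the moments, as in \citet{Liu2026}. The zero count is one-dimensional and does not cover plurality voting among several answers.

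\appendix
\section{Proofs of main results}

Until the last step of Appendix~\ref{app:main}, we work with a general quota polynomial $F(q)=\PP\{\mathrm{Bin}(K,q)\ge s\}$, where $K>k$. Its derivative is a positive multiple of $\omega(q)=q^{s-1}(1-q)^{K-s}$.

We use Newton's interpolation formula in the following form. If $\bz$ has length $p$ and $N(q)=\prod_i(q-z_i)$, then
\begin{equation}
F(q)=r(q)+N(q)F[\bz,q],
\label{eq:newton}
\end{equation}
where $r$ is the remainder of $F$ modulo $N$. The coefficient of $q^{p-1}$ in $r$ is $F[\bz]$.

\subsection{The zero count}

\begin{lemma}
\label{lem:zeros}
If $r$ is a nonconstant polynomial of degree at most $k$, then $F-r$ has at most $k+2$ zeros in $[0,1]$, counted with multiplicity.
\end{lemma}

\begin{proof}
Define
\[
\cD\varphi=q(1-q)\,\omega\,(\varphi'/\omega)'
=q(1-q)\varphi''-\{(s-1)(1-q)-(K-s)q\}\varphi'.
\]
Put $\varphi=F-r$. Since $\cD F=0$, the polynomial $\cD\varphi=-\cD r$ has degree at most $k$. It is nonzero. Otherwise $r'$ would be a nonzero multiple of $\omega$, whereas $\deg r'\le k-1<K-1=\deg\omega$.

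Let $\varphi$ have $i$ zeros in $(0,1)$, counted with multiplicity, and let it vanish to orders $i_0$ and $i_1$ at $0$ and $1$. Apply Rolle's theorem to $\varphi$ on $[0,1]$, and then to $\varphi'/\omega$ on $(0,1)$. This gives at least
\begin{equation}
i+\min\{i_0,1\}+\min\{i_1,1\}-2
\label{eq:rolle}
\end{equation}
zeros of $\cD\varphi$ in $(0,1)$. If $i_0\ge1$, the second expression for $\cD$ shows that $\cD\varphi$ vanishes to order at least $i_0-1$ at $0$, and likewise at $1$. Adding these counts gives $i+i_0+i_1-2\le k$.
\end{proof}

The exclusion of constants is harmless. If $N_\Pi$ divides $F-r$ and $\Pi$ has index at least two, then $r$ agrees with $F$ at two distinct points, or $r'=F'$ at an interior point. Since $F'>0$ on $(0,1)$, such an $r$ is nonconstant.

\subsection{Differentiation along the canonical loop}

\begin{lemma}
\label{lem:loop}
Let $m$ be interior, and define $D_e$ with $F$ in place of $P_n$.
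\begin{enumerate}
\item System \eqref{eq:R} has a unique solution $R_{e,u}$, which is affine in $u$. For $u\in[u_-,u_+]$, the polynomial $A_eR_{e,u}$ vanishes on the support of $\Pi_{e,u}$. For $u\in(u_-,u_+)$, the roots of $A_eR_{e,u}^2$ form the node list of $\Pi_{e,u}$.
\item The function $D_e$ is a polynomial, and it is the derivative of $u\mapsto\int F\dd\Pi_{e,u}$ on $[u_-,u_+]$.
\item Let $u\in\{u_-,u_+\}$, and let $\bz$ be the node list of the corresponding principal law. Then $D_0(u)$ and $D_1(u)$ equal $F[\bz,0]$ and $F[\bz,1]$, in some order.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix of \eqref{eq:R} is $(\E[A_e(Q)Q^{i+l}])_{0\le i,l<j}$. It depends only on $m$, because $d+e+2j-2=k$. It is positive definite: if $\E[A_e(Q)p(Q)^2]=0$ with $p\ne0$ and $\deg p<j$, the law would have index at most $k$, contrary to Proposition~\ref{prop:classical}(i). The moment $u$ occurs only on the right-hand side of the system, so the solution is affine in $u$.

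Let $u_-<u<u_+$. The law $\Pi_{e,u}$ has index $k+2$, and it has an atom at $1$ exactly when $e=1$. By parity it has an atom at $0$ exactly when $d=1$, and so it has $j$ interior atoms. The monic polynomial with these roots solves \eqref{eq:R} and therefore equals $R_{e,u}$.

As $u\to u_\pm$, the laws $\Pi_{e,u}$ converge weakly to the principal law, by compactness and the uniqueness in Proposition~\ref{prop:classical}(i). Hence $\int A_eR_{e,u}^2\dd\Pi_{e,u}=0$ also holds at $u_\pm$. By continuity, all roots of $R_{e,u_\pm}$ lie in $[0,1]$.

(ii) The leading coefficient of $A_eR_{e,u}^2$ is $(-1)^e$, so polynomial division shows that $D_e$ is a polynomial in $u$. Fix $v\in[u_-,u_+]$ and write $F=H+GA_eR_{e,v}^2$ with $\deg H\le k+1$. The integral $\int H\dd\Pi_{e,u}$ is affine in $u$ with slope $D_e(v)$. By (i),
\[
\int GA_eR_{e,v}^2\dd\Pi_{e,u}=\int GA_e\,(R_{e,v}-R_{e,u})^2\dd\Pi_{e,u}=O\bigl((u-v)^2\bigr).
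\]
This proves the derivative formula.

(iii) By (i), the $k+2$ roots of $A_eR_{e,u}^2$ consist of $\bz$ and one further point $\zeta_e\in[0,1]$. Interior points have even multiplicity in both lists, so $\zeta_e\in\{0,1\}$. The multiplicity of the root $1$ in $A_eR_{e,u}^2$ has the parity of $e$. Hence $\zeta_0\ne\zeta_1$, and \eqref{eq:newton} gives $D_e(u)=F[\bz,\zeta_e]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Uniqueness and support.}
The class $\cM(m)$ is weakly compact, so the maximum $U(m)$ of $\int F\dd\Pi$ is attained. The function $U$ is concave, so it has a supergradient $(c_1,\ldots,c_k)$ at the interior point $m$. Evaluating the supergradient inequality at the moments of a point mass at $q$ gives
\[
F(q)\le r(q):=U(m)+\sum_{i=1}^kc_i(q^i-m_i).
\]
Thus an optimal upper envelope exists.

Let $r$ be any optimal upper envelope, and let $S$ be the finite set of zeros of $r-F$ in $[0,1]$. Every maximizer $\Pi$ is supported on $S$. Since $r-F\ge0$, its interior zeros are at least double, so $N_\Pi$ divides $F-r$. The index of $\Pi$ is at least $k+1$ by Proposition~\ref{prop:classical}(i). Therefore $r$ is nonconstant and is the remainder of $F$ modulo $N_\Pi$. In particular, $r$ is unique.

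Suppose $S$ contains $i$ interior points and $i'\le2$ endpoints. Lemma~\ref{lem:zeros} gives $2i+i'\le k+2$. Hence every maximizer is canonical, and
\[
|S|\le\lfloor k/2\rfloor+2\le k+1.
\]
By the Vandermonde determinant, a law on $S$ is determined by its moments of orders $0,\ldots,k$. The maximizer is therefore unique. The same argument applies to the minimum, which proves (i). The two extremizers are distinct, since otherwise both principal laws would be maximizers.

\paragraph{The optimality test.}
Let $\Pi$ be canonical, and write $F=r+N_\Pi G$ with $G(q)=F[\bz,q]$, as in \eqref{eq:newton}. Then $\int r\dd\Pi=\int F\dd\Pi$. Together with (i), this shows that $\Pi$ is the maximizer if and only if $\deg r\le k$ and $\epsilon_\Pi G\le0$ on $[0,1]$. For the minimizer, the last inequality is reversed.

Suppose the index is $k+2$. Then $\deg r\le k$ is equivalent to $F[\bz]=0$. When this holds, $N_\Pi$ accounts for all zeros allowed by Lemma~\ref{lem:zeros}. So $G$ has no zero in $[0,1]$, it has constant sign, and $\Pi$ is an extremizer.

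Suppose the index is $k+1$. Then $\deg r\le k$ automatically, and $G$ has at most one zero in $[0,1]$. If $\epsilon_\Pi G$ were nonpositive at both endpoints and positive in between, it would have two zeros. Hence $\epsilon_\Pi G\le0$ on $[0,1]$ if and only if this holds at $0$ and $1$. The same is true of the reverse inequality, which proves (ii).

\paragraph{Monotonicity.}
Let $\Pi$ be a local extremum of the objective on the canonical loop. If its index is $k+2$, Lemma~\ref{lem:loop}(i)--(ii) gives $F[\bz]=0$. If it is principal, both arcs leave it in the same direction of $u$. The two derivatives $D_0$ and $D_1$ there are then both nonnegative or both nonpositive. By Lemma~\ref{lem:loop}(iii), so are $F[\bz,0]$ and $F[\bz,1]$. In either case (ii) shows that $\Pi$ is one of the two global extremizers. A continuous function on an interval with no interior local extremum is strictly monotone, and (iii) follows.

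\paragraph{Optimality of the atom count.}
Now let $F=P_n$. For odd $k$, take the moments of the uniform law. The reflection $q\mapsto1-q$ preserves $\cM(m)$, so $L_n+U_n=1$ and $U_n>1/2$. The principal laws have even index, so one has atoms at both endpoints and the other at neither. Each is therefore symmetric and has accuracy $1/2$. The maximizer must then have index $k+2$. It has one endpoint atom and $(k+1)/2$ interior atoms, as required.

For even $k\le n$, use $g_n(q)=-1/(1-q)+O(q^n)$ near $0$. This gives $g_n^{(k-2)}(0)<0$ and $g_n^{(k-1)}(0)<0$. Since $g_n(1-q)=-g_n(q)$, we also have $g_n^{(k-2)}(1)>0$. Hence $g_n^{(k-1)}$ takes both signs in $(0,1)$. Consider
\[
P_n[0,1,z_1,z_1,\ldots,z_{k/2},z_{k/2}]=-g_n[z_1,z_1,\ldots,z_{k/2},z_{k/2}]
\]
on the connected set $0<z_1<\cdots<z_{k/2}<1$. Clustering the nodes near one point shows that it takes both signs, so it vanishes somewhere. Take any law whose support consists of these $z_i$ and both endpoints. It has index $k+2$, so its moment vector is interior. By (ii) it is an extremizer with $k/2+2$ atoms. If it is the minimizer, its reflection is the maximizer for the reflected moments. \qed

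\subsection{Proof of Proposition~\ref{prop:gain}}
\label{app:gain}

The supergradient argument gives an optimal envelope $r$ of degree at most $k$ for $P_n-P_l$. Every extremizer for that endpoint is supported on the zero set $S$ in $[0,1]$ of the nonzero polynomial $\varphi=P_n-P_l-r$. Let $I$ count the points of $S$, with interior points counted twice.

Put $w=q(1-q)$, and let $\cD$ be the operator of Lemma~\ref{lem:zeros} for $P_l$, so that $\cD\varphi=w\varphi''-lw'\varphi'$. Then
\[
w^{-n}\cD\varphi=c(1-2q)-w^{-n}p,\qquad c\ne0,\quad p=\cD r,\quad\deg p\le k.
\]
By \eqref{eq:rolle}, this function has at least $I-2$ zeros in $(0,1)$. Its second derivative is $w^{-n-2}$ times a polynomial of degree at most $k+2$. If that polynomial is nonzero, Rolle's theorem gives $I-4\le k+2$. If it is zero, then $w^{-n}p$ is affine, and hence constant because $\deg p\le2n$. In that case $I-2\le1$.

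Thus $I\le k+6$, and $|S|\le\lfloor k/2\rfloor+4$. For $k\ge5$ this is at most $k+1$, so the moments determine the weights. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}

We drop the subscript $n$. The definitions of $g$ and $h$ and the symmetry of $P$ give
\begin{equation}
P[q,q,0,1]=-g'(q),\qquad P[q,q,0,0]=h'(q),\qquad P[q,q,1,1]=h'(1-q).
\label{eq:dd}
\end{equation}

\paragraph{The two constants.}
Lemma~\ref{lem:zeros} with $r=q+cq(1-q)$ shows that $g-c$ has at most two zeros in $[0,1]$, with multiplicity, for every $c$. Every critical point of $g$ is therefore a strict global extremum. By \eqref{eq:increment},
\[
g(q)=(2q-1)\sum_{i=0}^{n-1}\binom{2i+1}{i}\{q(1-q)\}^i.
\]
So $g$ is odd about $1/2$ and positive on $(1/2,1]$, and $g'(1)=-1$ for $n\ge2$. It follows that $g$ has a unique maximizer $s\in(1/2,1)$, with $g'>0$ on $(1-s,s)$ and $g'<0$ on $(s,1]$.

Similarly, taking $r=cq^2$ shows that $h-c$ has at most two zeros for every $c>0$. We have $h(0)=0$, $h>0$ on $(0,1]$, and $h'(1)=-2$. Hence $h$ has a unique maximizer $t\in(0,1)$, with $h'>0$ on $(0,t)$ and $h'<0$ on $(t,1]$.

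We have $P[s,s,0,1]=0$, and $G(q)=P[s,s,0,1,q]=\{g(s)-g(q)\}/(q-s)^2$ is positive at $q=0$ and $q=1$. The recurrence for divided differences and \eqref{eq:dd} give $h'(s)=-G(0)<0$ and $h'(1-s)=G(1)>0$. Thus $1-s<t<s$.

\paragraph{The first three regimes.}
Every compatible law satisfies
\begin{equation}
V_n=\mu+\E[Q(1-Q)g(Q)]=\E[Q^2h(Q)].
\label{eq:gh}
\end{equation}
If $b\ge s$, then $P[b,b,1,0]=-g'(b)\ge0$ and $P[b,b,1,1]=h'(1-b)>0$. The principal law on $\{b,1\}$ has $\epsilon_\Pi=-1$, so it is the maximizer by Theorem~\ref{thm:main}(ii).

If $t\le a\le s$, then $P[0,a,a,0]=h'(a)\le0$ and $P[0,a,a,1]=-g'(a)\le0$. The principal law on $\{0,a\}$ is then the maximizer. In both cases \eqref{eq:gh} gives the stated value.

If $b<s<a$, the weights
\[
\frac{(1-\mu)(s-b)}{s},\qquad\frac{\mu-\nu}{s(1-s)},\qquad\frac{\mu(a-s)}{1-s}
\]
on $0$, $s$, and $1$ are positive and match the moments. This law attains the upper bound $\mu+(\mu-\nu)g(s)$ that follows from \eqref{eq:gh}.

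\paragraph{The last regime.}
The compatible two-point laws form the arc $e=0$. Parametrize them by the sum $\xi=x+y\in[a,1+b]$ of their atoms. The atoms are the roots of $q^2-\xi q+\xi\mu-\nu$, and the third moment is $u=\mu\nu+\sigma^2\xi$. By \eqref{eq:derivative},
\[
\frac{\mathrm dV_n}{\mathrm d\xi}=\sigma^2P[x,x,y,y]
=\frac{\sigma^2}{(y-x)^2}\left\{P'(x)+P'(y)-2\,\frac{P(y)-P(x)}{y-x}\right\}.
\]
If $a<t$, the derivative at $\xi=a$ is $\sigma^2h'(a)>0$. At $\xi=1$ it is negative, because $P'$ is larger on $(x,1-x)$ than at $x$ and $1-x$. So there is a local maximum with $a<\xi<1$, which is the maximizer by Theorem~\ref{thm:main}(iii). Any other critical point in $(a,1)$ would be the minimizer. There would then be a local maximum on each side of it, which is impossible. Hence \eqref{eq:trapezoid} has exactly one solution in the stated range. Reflection gives the formula for $L_n$.

\paragraph{Five votes.}
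The constants follow from $g_2(q)=(2q-1)\{1+3q(1-q)\}$ and $h_2(q)=10q-15q^2+6q^3$. Put $X=2Q-1$, so that $\E X=\alpha$, $\E X^2=\beta$, and $16P_2(Q)=8+15X-10X^3+3X^5$. If $X$ has two atoms with sum $\eta$, then $X^2=\eta X+\beta-\eta\alpha$. Therefore
\[
\E X^3=\alpha\beta+4\sigma^2\eta,\qquad
\E X^5=\alpha\beta^2+4\sigma^2(\eta^3-\alpha\eta^2+2\beta\eta),
\]
and
\[
16V_2=8+\alpha(15-10\beta+3\beta^2)+4\sigma^2\{3\eta^3-3\alpha\eta^2+(\alpha^2-\Delta^2)\eta\}.
\]
The critical points are $\eta=(\alpha\pm\Delta)/3$, where $\Delta>|\alpha|$. The condition $x+y<1$ selects the negative one, and substitution gives \eqref{eq:five}. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

Note that $b=\mu(1-\rho)$, so $\rho<\rho_*$ is equivalent to $b>1/2$.

\paragraph{Unimodality.}
Let $0<\rho<\rho_*$. For the reflected moments, the role of $a$ is played by $1-b<1/2<s_n$. By Theorem~\ref{thm:two}, the minimizer of $V_n$ has two atoms for every $n\ge2$. For $n=1$ it is the law on $\{b,1\}$.

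Consider any compatible law with atoms $x<y$ and weights $p$ and $1-p$. Put $c_y=(1-p)(2y-1)>0$ and $c_x=p(1-2x)$, so that $c_y-c_x=2\mu-1>0$. By \eqref{eq:increment}, $V_{n+1}-V_n$ has the sign of
\[
c_y\{y(1-y)\}^{n+1}-c_x\{x(1-x)\}^{n+1}.
\]
If $y=1$, then $x=b>1/2$ and this is always positive. It is also always positive if $y<1$ and either $c_x\le0$ or $x(1-x)\le y(1-y)$. In the remaining case, division by $\{x(1-x)\}^{n+1}$ gives a strictly decreasing sequence. So any nonpositive increment is followed only by negative ones, and $V_n>\min\{V_i,V_l\}$ for $i<n<l\le\infty$. Applying this to the minimizer of $V_n$ proves \eqref{eq:unimodal}.

\paragraph{Existence of the thresholds.}
At fixed $\mu$, the function $L_n$ is convex in $\rho$, and hence continuous on $(0,1)$. The set $\{\rho:L_n\le\mu\}$ is convex, and it is closed by weak compactness. It contains $1$. It contains $\rho_*$, where the law on $\{1/2,1\}$ has accuracy $\mu$. It excludes $0$, because $P_n(\mu)>\mu$. So it equals $[\rho_n,1]$ with $0<\rho_n\le\rho_*$.

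\paragraph{The first thresholds.}
On $[0,1]$,
\[
P_2(q)-q-\tfrac78(2q-1)(1-q)=\tfrac18(2q-1)^2(1-q)(7+6q-12q^2)\ge0.
\]
Integrating gives $L_2-\mu\ge\frac78(1-\mu)(2b-1)$, so $\rho_2=\rho_*$. Then \eqref{eq:unimodal} recovers $\rho_1=\rho_*$.

Next, $P_3'(1/2)=35/16$ gives $h_3'(1/2)=3/4>0$, so $t_3>1/2$. At $\rho=\rho_*$, Theorem~\ref{thm:two} therefore shows that the unique minimizer of $V_3$ has two interior atoms. It differs from the law on $\{1/2,1\}$, so $L_3<\mu$. By continuity, $\rho_3<\rho_*$.

\paragraph{Strict decrease and the limit.}
Suppose $\rho_n<\rho_*$. At $\rho=\rho_n$ we have $L_n\le L_0$, so \eqref{eq:unimodal} forces $L_{n+1}<L_n\le\mu$. Continuity gives $\rho_{n+1}<\rho_n$, and induction applies.

For $0<\rho<\rho_*$, Theorem~4.3 of \citet{Liu2026} states that $L_\infty$ equals the Cantelli bound
\[
L_\infty=\frac{(\mu-1/2)^2}{\sigma^2+(\mu-1/2)^2}.
\]
Hence $L_\infty\ge\mu$ if and only if $\rho\le\rho_*^2$. At $\rho=\rho_*^2$, inequality \eqref{eq:unimodal} gives $L_n>\mu$, so $\rho_n>\rho_*^2$ for every $n$. If $\rho_*^2<\rho<\rho_*$, some compatible law has $V_\infty<\mu$, so $\rho_n\le\rho$ for all large $n$. \qed

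\subsection{Proof of Theorem~\ref{thm:width}}
\label{app:width}

We use two published results. Let $\lambda$ be a finite measure on $[0,1]$ whose density $\phi$ satisfies the hypotheses on $f$. Let $p_0,p_1,\ldots$ be its orthonormal polynomials, and put $\Gamma_j(x,y)=\sum_{i<j}p_i(x)p_i(y)$.
\begin{enumerate}[label=(\alph*)]
\item If a positive measure has the same moments as $\lambda$ through order $2j-2$, then the two distribution functions differ at $x$ by at most $1/\Gamma_j(x,x)$. This is the Chebyshev--Markov--Stieltjes inequality \citep[Section~2.5]{Akhiezer1965}.
\item There is $c>0$ such that $\Gamma_j(x,x)\ge cj$ for all large $j$ and all $x$ in a fixed neighborhood of $1/2$. Uniformly for $t,t'$ in compact sets,
\[
\frac1j\,\Gamma_j\Bigl(\frac12+\frac t{2j},\frac12+\frac{t'}{2j}\Bigr)\to\frac{2}{\pi\phi(1/2)}\cdot\frac{\sin(t-t')}{t-t'}.
\]
These statements are Theorems~1.1 and~2.1 of \citet{Lubinsky2009}, transferred to $[0,1]$. The regularity assumed there holds because $\phi>0$ almost everywhere.
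\end{enumerate}
Deducing the spacing of nodes from (b), as we do below, is a standard argument \citep[see][]{LevinLubinsky2008}.

Each $m^{(k)}$ is interior, because $\Pi$ has infinite support. Put $f_0=f(1/2)$. Let $\Pi_k\in\cM(m^{(k)})$ be any sequence of canonical laws, and define
\[
S_k(t)=k\,(\Pi_k-\Pi)\bigl((-\infty,1/2+t/k]\bigr).
\]
By (a) and (b), there are $C,\delta>0$ such that, for large $k$,
\begin{equation}
|S_k(t)|\le C\quad\text{for }|t|\le\delta k,\qquad |S_k(t)|\le k\quad\text{for all }t.
\label{eq:Sbound}
\end{equation}

\paragraph{The atoms approach a lattice.}
For large $k$, the law $\Pi_k$ has an atom at some $1/2+\theta_k/k$ with $0\le\theta_k\le3C/f_0$. Otherwise $S_k$ would fall by $3C+o(1)$ on this range, contradicting \eqref{eq:Sbound}. Pass to a subsequence on which $\theta_k\to\theta$ and the polynomial $A=A_e$ of an arc containing $\Pi_k$ is fixed. There are only four possibilities for $A$.

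Take $\mathrm d\lambda=A\dd\Pi$ and $j=(k+2-\deg A)/2$, so that $k/j\to2$. By Lemma~\ref{lem:loop}(i), the measure $A\dd\Pi_k$ has at most $j$ atoms $z_i$. Call their masses $\lambda_i$. This measure agrees with $\lambda$ on polynomials of degree at most $2j-2$, so the matrix $(\sqrt{\lambda_i}\,p_l(z_i))_{i,\,l<j}$ has $j$ orthonormal columns. It is therefore square and orthogonal, and
\[
\Gamma_j(z_i,z_i)=1/\lambda_i,\qquad\Gamma_j(z_i,z_{i'})=0\quad(i\ne i').
\]
In particular, the zeros of $\Gamma_j(z_i,\cdot)$ are exactly the other $j-1$ atoms.

Apply (b) with one argument at the atom $1/2+\theta_k/k$. The limit changes sign at each point of $\theta+\pi\mathbb Z$ other than $\theta$, and it vanishes nowhere else. So, in the variable $t$, atoms approach every point of $\theta+\pi\mathbb Z$ and no other point. Two distinct atoms cannot have the same limit, because the limit in (b) is nonzero on the diagonal. Also by (b), the rescaled masses $k\Pi_k(\{z_i\})=k\lambda_i/A(z_i)$ of these atoms tend to $\pi f_0$.

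Let $\psi(t)=\sum_{i\ge1}\sin(2it)/i$, the $\pi$-periodic function equal to $\pi/2-t$ on $(0,\pi)$. We have determined the limits of the increments of $S_k$. By \eqref{eq:Sbound}, along a further subsequence there is a constant $c_0$ such that
\begin{equation}
S_k(t)\to f_0\psi(t-\theta)+c_0,
\label{eq:saw}
\end{equation}
uniformly on compact sets disjoint from $\theta+\pi\mathbb Z$.

\paragraph{The constant vanishes.}
Let $\ell$ be the largest odd integer at most $k/4$, and let $T_\ell$ be the Chebyshev polynomial. Then
\[
J_k(t)=\left(\frac{T_\ell(2t/k)}{2\ell t/k}\right)^4
\]
is a polynomial of degree less than $k$. Integration by parts and the matching moments give $\int S_kJ_k\dd t=0$.

For $|x|\le1$ we have $|T_\ell(x)|=|\sin(\ell\arcsin x)|\le\min\{1,\ell|x|\}$. Hence $J_k(t)\to J(t)=\{\sin(t/2)/(t/2)\}^4$. For large $k$ we also have $J_k(t)\le\min\{1,(4/t)^4\}$ on $|t|\le k/2$, outside which $S_k$ vanishes. By \eqref{eq:Sbound}, the range $|t|>\delta k$ contributes $O(k^{-2})$, and dominated convergence applies on the rest. Thus
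\[
\int\{f_0\psi(t-\theta)+c_0\}J(t)\dd t=0.
\]
The Fourier transform of $J$ vanishes at angular frequencies of modulus at least $2$, so the $\pi$-periodization of $J$ is a positive constant. Since $\psi$ has mean zero, $c_0=0$.

\paragraph{Passing to accuracy.}
Let $Y\sim\mathrm{Beta}(n+1,n+1)$ and $Z_k=k(Y-1/2)$. Integration by parts gives
\[
k\{V_n(\Pi_k)-V_n(\Pi)\}=-\E S_k(Z_k).
\]
The variance of $Y$ is $1/\{4(K+2)\}$. By \eqref{eq:Sbound} and Chebyshev's inequality, the event $|Z_k|>\delta k$ contributes $O(k/K)=o(1)$.

If $\tau>0$, the density of $Z_k$ converges pointwise, and hence in $L^1$, to that of $Z\sim N(0,\tau^2/4)$. Then \eqref{eq:Sbound} and \eqref{eq:saw} give
\begin{equation}
k\{V_n(\Pi_k)-V_n(\Pi)\}\to-f_0\,\E\psi(Z-\theta)=f_0\sum_{i\ge1}e^{-i^2\tau^2/2}\,\frac{\sin2i\theta}{i}.
\label{eq:limit}
\end{equation}

If $\tau=0$, then $Z_k\to0$ in probability, and \eqref{eq:limit} holds with $Z=0$ whenever $\theta\notin\pi\mathbb Z$. For arbitrary $\theta$, note that $S_k(t)+2f_0t$ is nondecreasing on any fixed compact interval for large $k$. The values of $S_k$ near a lattice point are thus squeezed by its values on either side. So \eqref{eq:saw} gives $\limsup_k\sup_{|t|\le1}|S_k(t)|\le\pi f_0/2=f_0\Theta(0)$.

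Every subsequence has a further subsequence of the kind just treated. For all $\tau\ge0$, it follows that
\[
\limsup_k\,k\,|V_n(\Pi_k)-V_n(\Pi)|\le f_0\Theta(\tau)
\]
for every sequence of canonical laws. Since $K>k$ eventually, Theorem~\ref{thm:main} shows that this includes the maximizers and the minimizers.

Conversely, fix $\theta\notin\pi\mathbb Z$. Proposition~\ref{prop:classical}(iii) supplies canonical laws with an atom at $1/2+\theta/k$. For these we may take $\theta_k=\theta$ above, so \eqref{eq:limit} holds along the whole sequence. Its right side is odd in $\theta$ and has supremum $f_0\Theta(\tau)$. This proves both limits. \qed

\end{document}
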